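# Deterring for Less Than Detecting: Tight Inspection Bounds for Machine Unlearning Audits under a False-Alarm Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ding, Duan and Huang model the auditing of machine unlearning (MU) as a game with an idealized detection curve. We ask how few inspections a real statistical test needs in that game. We keep their payoffs, allow any sequential audit, and require that an operator who has forgotten the data be convicted with probability at most $\alpha\le 1/16$. In a continuous-time Gaussian model of inspections, we determine the least expected cost of enforcing each certification level up to a universal constant. For a fixed level, the cost of the best disclosed audit grows like $\sqrt{\ln(1/\alpha)}$, although detecting the violation costs $\ln(1/\alpha)$. Undisclosed auditing cannot obtain this saving: its only equilibrium with a pure operator strategy uses Wald's sequential test and pays $\ln(1/\alpha)$. We also let the auditor measure model accuracy, which reveals the operator's choice but is not evidence of a violation. For targets at least five times the enforceability floor, we again obtain matching bounds, and the value of disclosure becomes unbounded even at fixed $\alpha$. Finally, on stated parameter ranges, we prove the same disclosed rate for whole pass/fail inspections and a weaker lower bound for all certified algorithms with a fixed reference law.

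## I. Introduction

### A. Background and Motivations

Machine unlearning removes the influence of deleted data from a trained model, usually at some cost in accuracy. An operator who bears this cost will unlearn only as thoroughly as enforcement requires. Lin et al. [1] formalize this conflict. The operator chooses a certification level $\epsilon$, the auditor chooses a number $m$ of inspections, and non-compliance is detected with probability $1-\xi^m e^{-m\epsilon}$, with $\xi$ close to one. They find a unique equilibrium and show that announcing $m$ never hurts the auditor.

This curve comes from treating a lower bound on missed detection as attained. It sets aside a second constraint of certified unlearning: a test that rarely accuses a retrained model also rarely accuses a model with small $\epsilon$. The model also fixes one decision rule, zero tolerance, so it does not say what better rules could achieve. This leaves two questions.

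**Question 1.** *If false accusations are capped, how many inspections are necessary and sufficient to hold the operator to a given level?*

**Question 2.** *How many of these inspections can be saved by disclosing the audit?*

### B. Challenges

*(1) Testing bounds do not measure deterrence.* An audit need not convict the operator often. It only needs to make conviction more likely when he relaxes his unlearning. A lower bound must therefore cover audits that rarely collect conclusive evidence.

*(2) The auditor's strategy space is large.* She can randomize, stop early, and use observations that are not evidence. The lower bound must cover all such rules, and a construction must deter large deviations as well as small ones.

### C. Contributions

Our main results concern continuous-time Gaussian inspections and $\alpha\le1/16$.

- *A Lower Bound for All Audits.* Theorem 2 bounds the cost of every sequential, randomized audit that respects the cap.
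- *Matching Constructions.* Without accuracy measurements, Theorem 3 matches this bound within a factor of 24 at every enforceable level, and within 1.6 in a small-$\alpha$ limit. With them, Theorem 4 matches it up to a constant for targets at least five times the floor.
- *The Value of Disclosure.* Theorem 1 solves the undisclosed game for pure operator strategies. Corollary 1 gives the ratio of the two inspection costs at equal compliance, up to constants, for the same range of targets.
- *Whole Inspections.* Theorems 5 and 6 treat pass/fail tests and general certified algorithms with a fixed reference law, on restricted ranges of $\epsilon$.

Section II reviews related work, and Section III gives the model. Sections IV and V analyze undisclosed and disclosed auditing, and Section VI compares them. Section VII treats whole inspections, and Section VIII concludes. All proofs are in the appendices.

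## II. Related Work

### A. MU Auditing and Verification

Certified unlearning is developed in [2], [3], and its testing interpretation follows [4]. Recent work audits unlearning guarantees [5] and tests privacy guarantees sequentially [6], for a fixed algorithm. Strategic developers appear in the privacy audit game of [7] and in [1], which is our starting point. To our knowledge, no earlier work gives the optimal inspection cost of the MU game.

### B. Economic Auditing and Monitoring

Random enforcement goes back to Becker [8], the use of side signals to Holmström [9], conditional investigation to Baiman and Demski [10], and auditing without commitment is studied by Khalil [11]. The closest analysis is by Georgiadis and Szentes [12]. Their principal samples sequentially to implement an effort level at least cost, and a two-threshold policy is optimal. Our credit audit shares their idea of stopping on the score at the target action. Their principal designs wages and has no false-alarm cap. Here the fine is fixed, and the cap is what produces the square-root law.

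### C. Sequential and Strategic Testing

We use Wald's sequential probability ratio test and information inequality [13], [14], and Wolfowitz's sequential Cramér–Rao argument [15]. These tools are classical. Our contribution is to combine them through the operator's incentive constraint and to show that the combination is tight. In principal-agent hypothesis testing [16], [17], an agent of fixed type decides whether and how to experiment. Our operator chooses the tested parameter itself.

## III. System Model

### A. AI Operator's MU Decision

As in [1], the operator (he) chooses $\epsilon\in(0,\infty)$ and has model utility $u(\epsilon)=-G\eta^2/\epsilon$, where $G$ describes the model and $\eta$ is the deleted fraction of the data. If convicted, he pays a fine $p$ and must unlearn to level $\epsilon_0$. With conviction probability $D(\epsilon)$, his payoff is $u(\epsilon)-(p+u(\epsilon)-u(\epsilon_0))D(\epsilon)$. This is an increasing affine function of

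$$V(\epsilon)=\Big(1-\frac a\epsilon\Big)\big(1-D(\epsilon)\big),\qquad a=\frac{G\eta^2}{p+G\eta^2/\epsilon_0}.$$

We call $a$ the *floor*. For $\epsilon>a$, define the *stake* $s$ and the *idealized intensity* $\mu$ by

$$s=\frac{a}{\epsilon-a},\qquad \mu=\frac s\epsilon .$$

Under the detection curve of [1], exactly $m=\mu$ inspections make $\epsilon$ the best response.

### B. Auditor's Observations

An inspection examines an independent run of the operator's pipeline. Like [1], we first allow non-integer numbers of inspections. After $t$ inspections, the auditor (she) has seen

$$X_t=\kappa\epsilon\,t+W_t,\qquad Y_t=\rho\,u(\epsilon)\,t+W'_t,$$

where $W,W'$ are independent standard Brownian motions, $\kappa>0$ and $\rho\ge0$. Call this law $P_\epsilon$.

The *residual signal* $X$ measures the remaining influence of the deleted data. For $\epsilon<1$ and $\kappa<(2\ln(1.25/\delta))^{-1/2}$, one unit of it is $(\epsilon,\delta)$-indistinguishable from pure noise [18, Thm. A.1]. We assume a linear drift for all $\epsilon$.

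The *accuracy signal* $Y$ measures model utility. It is not evidence of a violation, because a model retrained without the data and perturbed by the same noise can be equally accurate. The null law $Q_\epsilon$ therefore gives $X$ zero drift and leaves the drift of $Y$ unchanged. Setting $\rho=0$ removes the accuracy signal, as in [1].

**Definition 1 (Valid audit).** An audit consists of a stopping time $\tau$ and a verdict determined by time $\tau$. Both may use $X$, $Y$ and a private random seed, and $\tau$ is almost surely finite under every $P_\epsilon$ and $Q_\epsilon$. The audit is *valid* if $Q_\epsilon(\text{convict})\le\alpha$ for every $\epsilon$.

We assume $0<\alpha\le1/16$ throughout and write $m(\epsilon)=\mathbb E_{P_\epsilon}\tau$.

### C. Game Formulation

The auditor's payoff in [1] is $\gamma_1(pD(\epsilon)-c\,m(\epsilon))-\gamma_2\epsilon$, where $c>0$ is the unit inspection cost and $\gamma_1,\gamma_2>0$. Under *undisclosed auditing*, she chooses a valid audit while the operator chooses $\epsilon$. Under *disclosed auditing*, she first announces the audit, but not its seed.

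**Definition 2 (Enforcement cost).** A valid audit *enforces* $\epsilon$ if the operator has a best response and all his best responses are at most $\epsilon$. Its cost is the supremum of $m$ over those responses. The infimum of this cost over audits is $m^d(\epsilon)$.

Two lemmas are used throughout. For $\epsilon>a$ and $x>-\epsilon$, put $\tilde x=\epsilon x/(\epsilon+x)\le x$. Direct calculation gives

$$\frac{1-a/(\epsilon+x)}{1-a/\epsilon}=1+\mu\tilde x. \tag{1}$$

**Lemma 1 (Incentive constraint).** *Against a valid audit, every best response $\epsilon$ has $\epsilon>a$ and $0<D(\epsilon)<1$. For any $\epsilon>a$ and $x>0$, we have $V(\epsilon+x)\le V(\epsilon)$ if and only if*

$$D(\epsilon+x)-D(\epsilon)\ge(1-D(\epsilon))\,g(x),\qquad g(x)=\frac{\mu\tilde x}{1+\mu\tilde x}. \tag{2}$$

Let $\mathrm{kl}(y,y')$ be the relative entropy between Bernoulli laws with means $y$ and $y'$.

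**Lemma 2 (Information inequality [13], [14]).** *Let $P,P'$ be laws of $(X,Y)$ whose drift vectors are at distance $\Delta$. Let $\tau$ be finite under both, with $\mathbb E_P\tau<\infty$, and let $E$ be determined by time $\tau$. Then*

$$\mathrm{kl}(P(E),P'(E))\le\tfrac12\Delta^2\,\mathbb E_P\tau .$$

*Equality holds exactly when the likelihood ratio at $\tau$ is constant on $E$ and on its complement. For i.i.d. whole inspections with equivalent laws, the inequality holds with $\Delta^2/2$ replaced by the relative entropy of one inspection.*

## IV. Equilibrium Analysis

This section solves the undisclosed game. Write $k=\kappa^2\epsilon^2$.

### A. Best Response Analysis

For $\lambda>0$, let $B=\ln(1-\alpha+\alpha e^\lambda)$ and $U=\lambda-B$. The *Wald test* $\mathcal W(\epsilon,\lambda)$ follows $\ell_t=\kappa\epsilon X_t-kt/2$. It convicts when $\ell$ reaches $U$ and acquits when $\ell$ reaches $-B$.

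**Proposition 1.** *The auditor's unique best response to $\epsilon$, up to null sets, is $\mathcal W(\epsilon,\lambda)$ with $\lambda=pk/(2c)$. Every test $\mathcal W(\epsilon,\lambda)$ is valid and satisfies*

$$D(\epsilon)=1-(1-\alpha)e^{-B},\qquad k\,m(\epsilon)=2\,\mathrm{kl}(D(\epsilon),\alpha).$$

The auditor ignores accuracy, however precisely she can measure it. In equilibrium she already knows $\epsilon$, and only evidence helps her collect a fine.

**Proposition 2.** *Let $\epsilon>a$ and $\Sigma(\lambda)=B+\lambda\coth(\lambda/2)-U\coth(U/2)$. Then $\epsilon$ is a best response to $\mathcal W(\epsilon,\lambda)$ if and only if $\Sigma(\lambda)=s$, in which case it is the only one. The function $\Sigma$ is an increasing bijection of $(0,\infty)$, and $B\le\Sigma\le2B$.*

### B. Nash Equilibrium

**Theorem 1.** *For every $\rho\ge0$, there is exactly one Nash equilibrium in which the operator's strategy is pure. Its level solves*

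$$\frac{a}{\epsilon-a}=\Sigma\Big(\frac{p\kappa^2\epsilon^2}{2c}\Big).$$

*Each $\epsilon>a$ is the equilibrium level for exactly one unit cost $c$. The corresponding expected number of inspections $m^u(\epsilon)$ does not depend on $\rho$. With $\bar s=\min\{s,1\}$,*

$$\tfrac19\,\bar s\ln(1+\bar s/\alpha)\le k\,m^u(\epsilon)\le4\,\bar s\ln(1+\bar s/\alpha). \tag{3}$$

## V. Limits of Disclosed Auditing

### A. A Lower Bound for All Audits

One inspection carries Fisher information $I=\kappa^2+\rho^2u'(\epsilon)^2$ about $\epsilon$. Define the *effective stake* $r=s\kappa/\sqrt I$, which equals $s$ when $\rho=0$, and put

$$\Lambda(r)=\sqrt{\ln(1+r^2/\alpha^2)},\qquad \Psi(r)=\min\{r\Lambda(r),\ \ln(1/\alpha)\}.$$

For $r\le1$, the minimum equals $r\Lambda(r)$.

**Theorem 2.** *Let $\rho\ge0$ and $\epsilon>a$. Suppose some $\epsilon^*\le\epsilon$ is a best response to a valid audit. Write $M=k\,m(\epsilon^*)$ and $D=D(\epsilon^*)$, with $k$ and $r$ evaluated at $\epsilon$. Then*

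$$M\ge r^2\,\frac{1-D}{D},\qquad\text{and}\qquad M\ge2\,\mathrm{kl}(D,\alpha)\ \text{ if }D\ge\alpha. \tag{4}$$

*Consequently $M\ge\Psi(r)/6$.*

The two inequalities pull in opposite directions. Rare convictions must be very sensitive to $\epsilon$, which takes many inspections. Frequent convictions must each be supported by evidence, which also takes many. For small $\alpha$, the best compromise is the geometric mean of the two costs.

### B. The Credit Audit

The following audit uses only the residual signal. Set

$$b=\mu/\kappa,\qquad v=\ln\Big(1+\frac{2s^2e^{2s}}{\pi\alpha^2}\Big),\qquad T=v/k .$$

Acquit as soon as $X_t-\kappa\epsilon t$ reaches $-b$. If this has not happened by time $T$, convict.

**Theorem 3.** *Let $\epsilon>a$.*

*(i) The credit audit is valid, makes $\epsilon$ the unique best response, and has $k\,m(\epsilon)\le s\sqrt{8v/\pi}$.*

*(ii) If $\rho=0$, then $\Psi(s)/6\le k\,m^d(\epsilon)\le4\Psi(s)$.*

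*(iii) If $\rho=0$, $s\le1$ and $s/\alpha\to\infty$, then*

$$\sqrt2-o(1)\le\frac{k\,m^d(\epsilon)}{s\sqrt{\ln(s/\alpha)}}\le\frac4{\sqrt\pi}+o(1).$$

The deadline $T$ is long enough to collect conclusive evidence. An operator at the target, however, generates a driftless path, which uses up its credit early and runs for expected time only $O(b\sqrt T)$. This is where the square root comes from.

### C. Screening on Accuracy

When $\rho>0$, the auditor can screen on both signals and then collect fresh evidence from $X$ alone. Appendix E gives a two-branch audit of this kind. One branch deters small deviations. The other deters large ones and rarely reaches its evidence stage at the target.

**Theorem 4.** *For every $\rho\ge0$ and $\epsilon\ge5a$,*

$$\tfrac16\,r\Lambda(r)\le k\,m^d(\epsilon)\le162\,r\Lambda(r).$$

## VI. Impact of Auditing Transparency

We now compare the two regimes at equal compliance. The symbol $\asymp$ hides only universal constants. The following corollary is immediate from (3) and Theorem 4.

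**Corollary 1.** *For $\epsilon\ge5a$,*

$$\frac{m^u(\epsilon)}{m^d(\epsilon)}\asymp\frac{s\ln(1+s/\alpha)}{r\sqrt{\ln(1+r^2/\alpha^2)}} .$$

*For $\rho=0$, this is $\asymp\sqrt{\ln(2+s/\alpha)}$. For general $\rho$, it is at least a constant times $\sqrt{I/\kappa^2}\,\sqrt{\ln(2+s/\alpha)}$, and it is $\asymp I/\kappa^2$ when $s\le\alpha$.*

The ratio is thus unbounded as $\alpha\to0$, and also as $\rho\to\infty$ at fixed $\alpha$. The second limit relies on inspections being divisible.

In [1], the auditor discloses only a number of inspections. The next result shows that this is not enough.

**Proposition 3.** *Let $\rho\ge0$ and $\epsilon\ge2a$. Suppose a valid audit enforces $\epsilon$ and its duration depends only on the seed. Then its cost $m$ satisfies $km\ge\frac s6\ln\frac{s}{3e\alpha}$.*

For $s\ge20\alpha$, this bound has the same order as the undisclosed cost (3).

**Observation 1 (Disclosing the Stopping Rule).** *When $20\alpha\le s\le1$, saving more than a constant factor requires both commitment and a duration that depends on the data.*

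This comparison counts inspections and treats fines as transfers. At the equilibrium level, Wald's test still maximizes fine revenue net of inspection costs. That is why an uncommitted auditor will not use the cheaper audits.

## VII. Whole Inspections

We now take $\tau$ integer-valued and the inspections i.i.d. The null is a single reference law $P_0$ that does not depend on $\epsilon$, so no signal plays the role of $Y$.

### A. Pass/Fail Inspections

In [1], an inspection is passed with probability $\xi e^{-\epsilon}$, and with probability $\xi$ under the null when $\delta=0$. Certification also requires $1-\xi e^{-\epsilon}\le e^\epsilon(1-\xi)$, that is, $e^\epsilon\ge\xi/(1-\xi)$. Hence $\xi=1/2$ is the largest value at which this law is certified for every $\epsilon>0$.

**Theorem 5.** *Let inspections be passed with probability $e^{-\epsilon}/2$, and with probability $1/2$ under the null. Then Theorem 2 holds with $\kappa=1$ and $\rho=0$. If $2a\le\epsilon\le1$ and $\mu\ge1$, then*

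$$m^d(\epsilon)\asymp\frac\mu\epsilon\sqrt{\ln\big(1+(\mu\epsilon/\alpha)^2\big)} .$$

In this range, the idealized intensity $\mu\asymp a/\epsilon^2$ is replaced by $a^2/(\alpha\epsilon^4)$ when $s\le\alpha$. When $s\ge\alpha$, it is replaced by $(a/\epsilon^3)\sqrt{\ln(2+s/\alpha)}$.

### B. General Certified Algorithms

Two laws are *$(\epsilon,\delta)$-indistinguishable* if each gives every event probability at most $e^\epsilon$ times that given by the other, plus $\delta$.

**Theorem 6.** *Let $\{P_{\epsilon'}\}$ be any family of output laws with each $P_{\epsilon'}$ $(\epsilon',\delta)$-indistinguishable from $P_0$. Let each inspection reveal a whole independent output. If $\epsilon\in[2a,1/2]$ is a best response to a valid audit and $\delta\le\epsilon^2$, then*

$$m(\epsilon)\ge\frac{1}{648}\cdot\frac{\mu^2}{\alpha+\mu\epsilon}.$$

Under these assumptions, no choice of algorithm or test brings the cost down to $O(\mu)$ when $\mu/\alpha\to\infty$ and $\epsilon\to0$.

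### C. Numerical Illustration

Take $G=2000$, $\eta=0.02$, $p=20$ and $\epsilon_0=0.1$ from [1], so that $a=1/35$. The target $\epsilon=0.1$ has $s=0.4$ and $\mu=4$. With pass/fail inspections and $\alpha=0.05$, every valid audit enforcing this target needs more than 45 inspections in expectation. Indeed, $M\le0.45$ in (4) would force $D>0.26$, and then $M\ge2\,\mathrm{kl}(0.26,0.05)>0.48$.

## VIII. Conclusion

Under a false-alarm cap, we determined up to constants the inspection cost of enforcing MU in a Gaussian model and, on a stated range, in a pass/fail model. In the Gaussian model, a disclosed stopping rule replaces $\ln(1/\alpha)$ by its square root and can exploit accuracy measurements that an uncommitted auditor ignores. The exact constant in Theorem 3(iii) remains open. So does the analysis of undisclosed equilibria with a randomizing operator or with whole inspections.

## Appendix A: Preliminaries

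*Proof of Lemma 2.* On the history up to $\tau$, the two laws are equivalent. The log-likelihood ratio is $\Delta\widetilde W_\tau+\Delta^2\tau/2$, where $\widetilde W$ is a standard Brownian motion under $P$. By Wald's identity its mean is $\Delta^2\mathbb E_P\tau/2$. Jensen's inequality on $E$ and on its complement gives the bound and the equality case. The i.i.d. version is [14, Lemma 1]. ∎

*Proof of Lemma 1.* Acquittal has positive probability under the null. By equivalence, $D<1$ everywhere. Thus $V(2a)>0$, while $V\le0$ on $(0,a]$. If $D$ vanished at one level, it would vanish at all levels, and $V$ would have no maximizer. Finally, (2) is a rearrangement of (1). ∎

We also use three elementary inequalities:

$$\mathrm{kl}(D,\alpha)\ge D\ln\frac D{e\alpha}, \tag{5}$$

$$e^{\Lambda^2/4}\le\frac r{\alpha\Lambda}\le e^{\Lambda^2/2}\quad\text{for }\Lambda=\Lambda(r), \tag{6}$$

$$\ln(1+Cy)\le C\ln(1+y)\quad\text{for }C\ge1,\ y\ge0. \tag{7}$$

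Inequality (5) follows from $(1-D)\ln\frac{1-D}{1-\alpha}\ge\alpha-D$. Inequality (6) follows from $ye^{y/2}\le e^y-1\le ye^y$ at $y=\Lambda^2$. Inequality (7) is concavity.

## Appendix B: Proofs for Section IV

*Proof of Proposition 1.* Let $\lambda=pk/(2c)$. A valid audit with $D=D(\epsilon)\le\alpha$ has surplus $pD-cm\le p\alpha$. If $D\ge\alpha$, Lemma 2 for $P_\epsilon$ and $Q_\epsilon$ bounds the surplus by

$$\frac{2c}k\big(\lambda D-\mathrm{kl}(D,\alpha)\big).$$

This strictly concave function is maximized at $D_\lambda=\alpha e^U=1-(1-\alpha)e^{-B}>\alpha$, where it exceeds $p\alpha$.

The process $e^{\ell_t}$ is the likelihood ratio of $P_\epsilon$ to $Q_\epsilon$, and it is a martingale under every null. Since $\alpha e^U+(1-\alpha)e^{-B}=1$, the Wald test has false-alarm probability exactly $\alpha$ and power $D_\lambda$. It attains equality in Lemma 2, so it is optimal.

Any other optimal audit must have power $D_\lambda$, have false-alarm probability $\alpha$ under $Q_\epsilon$, and attain equality in Lemma 2. Hence $\ell_\tau=U$ on conviction and $\ell_\tau=-B$ on acquittal. Its stopping time is therefore at least the exit time from $(-B,U)$ and has the same mean, so the two coincide almost surely. By equivalence, they coincide under every $P_{\epsilon'}$. ∎

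*Proof of Proposition 2.* Put $h=2\epsilon'/\epsilon-1$. Under $P_{\epsilon'}$, the process $\ell$ has drift $kh/2$ and variance rate $k$. Optional stopping of $e^{-h\ell_t}$ gives

$$1-D(\epsilon')=e^{-hB/2}\,\frac{\sinh(hU/2)}{\sinh(h\lambda/2)},$$

extended continuously to $h=0$. The second derivative of its logarithm in $h$ is $h^{-2}[f(h\lambda/2)-f(hU/2)]$, where $f(y)=y^2/\sinh^2y$. This is nonpositive, because $0<U<\lambda$ and $f$ decreases in $|y|$. Hence $\ln V$ is strictly concave on $(a,\infty)$. Its first-order condition at $\epsilon'=\epsilon$ is $s=\Sigma(\lambda)$.

The function $\psi(y)=y\coth(y/2)$ is convex on $(0,\infty)$, with $0\le\psi'\le1$. Since $\Sigma=B+\psi(U+B)-\psi(U)$, we get $B\le\Sigma\le2B$. Also $B'(\lambda)=D_\lambda\in(0,1)$, so

$$\Sigma'=B'+\psi'(\lambda)-(1-B')\psi'(U)\ge B'>0 .$$

As $B$ ranges over $(0,\infty)$, so does $\Sigma$. ∎

*Proof of Theorem 1.* The two propositions give the equilibrium equation. On $(a,\infty)$, its left side decreases from $\infty$ to $0$ and its right side is positive and increasing. There is therefore exactly one solution. Conversely, each $\epsilon>a$ determines $\lambda=\Sigma^{-1}(s)$, and hence $c$.

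Let $w=D-\alpha=(1-\alpha)(1-e^{-B})$. From $s/2\le B\le s$ and $\alpha\le1/16$, we get $\bar s/3\le w\le\bar s$. Now

$$\mathrm{kl}(D,\alpha)=\int_\alpha^D\ln\frac y\alpha\,dy+\int_\alpha^D\ln\frac{1-\alpha}{1-y}\,dy .$$

By concavity, the first integral lies between $\frac w2\ln(1+w/\alpha)$ and $w\ln(1+w/\alpha)$. With $\theta=w/(1-\alpha)\le1$, the second equals $(1-\alpha)[\theta+(1-\theta)\ln(1-\theta)]$, which lies in $[0,w\theta]$. Moreover, $\theta\le\ln(1+15\theta)\le\ln(1+w/\alpha)$. Therefore

$$w\ln(1+w/\alpha)\le k\,m^u\le4w\ln(1+w/\alpha),$$

and (7) gives (3). ∎

## Appendix C: Proof of Theorem 2

Let $m=m(\epsilon^*)$, which we may assume finite. By Lemma 1, $0<D<1$ and

$$D(\epsilon^*+x)\ge D+(1-D)\mu(\epsilon^*)x+O(x^2)\qquad(x\downarrow0).$$

The drift vectors of $P_{\epsilon^*}$ and $P_{\epsilon^*+x}$ are at squared distance $I(\epsilon^*)x^2+O(x^3)$. The function $\mathrm{kl}(D,\cdot)$ increases on $[D,1]$, and $\mathrm{kl}(D,D+h)=h^2/(2D(1-D))+O(h^3)$. Applying Lemma 2 and letting $x\downarrow0$ gives

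$$m\ge\frac{\mu(\epsilon^*)^2}{I(\epsilon^*)}\cdot\frac{1-D}D .$$

Put $K=p+G\eta^2/\epsilon_0$, so that $\mu=u'/(K+u)$. Then

$$\mu^2/I=(K+u)^{-2}\big(\kappa^2/u'^2+\rho^2\big)^{-1},$$

which decreases on $(a,\infty)$. We may thus replace $\epsilon^*$ by $\epsilon$ in the first factor. Since $k\mu^2/I=r^2$, this proves the first inequality in (4). The second is Lemma 2 for $P_{\epsilon^*}$ and $Q_{\epsilon^*}$, whose squared drift distance is at most $k$.

Write $\Lambda=\Lambda(r)$. There are three cases.

- If $D\ge1/2$, then $M\ge2\,\mathrm{kl}(1/2,\alpha)\ge\ln\frac1{4\alpha}\ge\frac12\ln\frac1\alpha$.
- If $D<1/2$ and $D\le er/\Lambda$, then $M\ge r^2/(2D)\ge r\Lambda/(2e)$.
- If $D>er/\Lambda$, then $D>e\alpha$ by (6). By (5) and (6), $M\ge2(er/\Lambda)(\Lambda^2/4)\ge r\Lambda$.

In each case $M\ge\Psi(r)/6$. ∎

## Appendix D: Proof of Theorem 3

*(i)* Let $Z_t=X_t-\kappa\epsilon t$, and let $\sigma$ be its hitting time of $-b$. Under $P_\epsilon$, $Z$ is a standard Brownian motion. Under $P_{\epsilon+x}$, it has drift $\kappa x$. For $x\ne0$, a change of measure at $\sigma$ gives

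$$1-D(\epsilon+x)=e^{-\mu x}\,\mathbb E_{P_\epsilon}\big[e^{-\kappa^2x^2\sigma/2};\,\sigma\le T\big]<e^{-\mu x}\big(1-D(\epsilon)\big).$$

Since $1+\mu\tilde x\le e^{\mu x}$, (1) shows that $\epsilon$ is the unique best response.

By the reflection principle, $P_\epsilon(\sigma>t)\le b\sqrt{2/(\pi t)}$. Integrating over $[0,T]$ and using $b\sqrt k=s$ gives the cost bound.

Under any null, $Z$ has drift $-\sqrt k$. As $Z_T>-b$ on $\{\sigma>T\}$, the false-alarm probability is

$$\mathbb E_{P_\epsilon}\big[e^{-\sqrt kZ_T-kT/2};\,\sigma>T\big]\le e^{s-v/2}\,s\sqrt{\frac2{\pi v}} .$$

Put $y=2s^2e^{2s}/(\pi\alpha^2)$. The square of the right side is $\alpha^2y/(ve^v)$. This is at most $\alpha^2$, because $(1+y)\ln(1+y)\ge y$.

*(ii)* The lower bound is Theorem 2. For the upper bound, write $\Lambda=\Lambda(s)$.

If $s\Lambda>\ln(1/\alpha)$, announce $\mathcal W(\epsilon,\Sigma^{-1}(s))$. By Propositions 1 and 2, it enforces $\epsilon$ with $km\le2\ln(1/\alpha)$.

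Otherwise, use the credit audit. If $s\le1$, then $v\le5\Lambda^2$ by (7). If $s>1$, then $\Lambda^2\ge2\ln(1/\alpha)\ge2s\Lambda\ge2s$, so $v\le2s+\Lambda^2\le2\Lambda^2$. In both cases $km\le\sqrt{40/\pi}\,s\Lambda\le4s\Lambda$.

*(iii)* Let $L=\ln(s/\alpha)$. The upper bound follows from (i) and $v\sim2L$. For the lower bound, put $D_1=s/\sqrt{2L}$, which tends to zero. If $D\le D_1$, the first inequality in (4) gives $M\ge(1-D_1)s\sqrt{2L}$. If $D>D_1$, the second inequality and (5) give

$$M\ge2D_1\ln\frac{D_1}{e\alpha}=(1-o(1))\,s\sqrt{2L}.\qquad∎$$

## Appendix E: Proof of Theorem 4

Here $r\le s\le1/4$, so the lower bound is Theorem 2. For the construction, set

$$\Lambda=\Lambda(r),\qquad b=\mu/\sqrt I,\qquad q=r/\Lambda,\qquad N=b^2/q=r\Lambda/k .$$

By (6), $q\ge\alpha$ and $\ln(q/\alpha)\le\Lambda^2/2$. The inequality $\ln(1+y)\ge y/(1+y)$ gives $q^2\le r^2+\alpha^2<1/4$.

*Screening statistic.* Define

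$$Z_t=\frac{\kappa(X_t-\kappa\epsilon t)+\rho u'(\epsilon)\,(Y_t-\rho u(\epsilon)t)}{\sqrt I}.$$

Under $P_{\epsilon+x}$, this is a unit-variance Brownian motion. Since $u(\epsilon+x)-u(\epsilon)=u'(\epsilon)\tilde x$, its drift is

$$z=\big(\kappa^2x+\rho^2u'(\epsilon)^2\tilde x\big)/\sqrt I .$$

The drift increases in $x$ and vanishes at $x=0$. For $x>0$, we have $bz\ge\mu\tilde x$ and $g(x)<a/\epsilon\le1/5$. Hence

$$g(x)\le\min\{bz,\,1/5\}. \tag{8}$$

*Evidence test at level $\beta\in(0,1]$.* Observe $X$ for a further time $t_\beta=2\ln(1/\beta)/k$, and convict if its increment exceeds $\kappa\epsilon t_\beta$. If $\beta=1$, toss a fair coin. Let $\Phi$ be the standard normal distribution function. Under any null, the test convicts with probability $\Phi(-\sqrt{2\ln(1/\beta)})\le\beta/2$. Its power is $1/2$ at $\epsilon$ and is nondecreasing in the operator's level.

*The audit.* The seed selects one of three branches.

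1. With probability $q$, observe until $T_1=(7b/q)^2$. If $Z_{T_1}>0$, run the evidence test at level $\alpha/q$. Otherwise acquit.
2. With probability $1/2$, put $z_0=q/(14b)$ and acquit as soon as $Z_t-z_0t$ reaches $-16b$. If this has not happened by time $T_2$, run the evidence test at level $\alpha$.
3. With the remaining probability, acquit at once.

Let $w$ be the probability under $P_\epsilon$ that branch 2, once selected, reaches its evidence test. The drift $-z_0$ is negative, so $w\to0$ as $T_2\to\infty$. Choose $T_2$ such that $w<q/42$ and $wt_\alpha\le N$.

*Validity.* The evidence tests use fresh increments of $X$. Under any null, conviction therefore has probability at most $\alpha/2+\alpha/4$.

*Incentives.* Each branch contributes a nondecreasing function of the level to $D$. Fix $x>0$.

If $bz\le q/7$, use $\Phi(y)-\frac12\ge y/3$ on $[0,1]$. Branch 1 raises $D$ by at least

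$$\frac q2\Big(\Phi\big(7bz/q\big)-\frac12\Big)\ge\frac76\,bz>g(x).$$

If $bz>q/7$, then $z\ge2z_0$. The probability that $Z_t-z_0t$ never reaches $-16b$ is $1-e^{-32b(z-z_0)}\ge1-e^{-16bz}$. Put $y=\min\{bz,1/5\}\ge q/7$. By concavity, $\frac14(1-e^{-16y})\ge\frac76y$ on $[0,1/5]$. Branch 2 therefore raises $D$ by at least $\frac76y-w>y\ge g(x)$, using (8).

By Lemma 1, every level above $\epsilon$ is strictly worse than $\epsilon$. The duration is bounded, so $V$ is continuous and attains its maximum on $[a,\epsilon]$. The audit thus enforces $\epsilon$.

*Cost.* At any level at most $\epsilon$, we have $z\le0$. Branch 1 contributes at most $qT_1+\frac q2t_{\alpha/q}\le49N+N/2$. Branch 2 contributes at most $\frac12(16b/z_0+wt_\alpha)\le112N+N/2$. The total is at most $162N$. ∎

## Appendix F: Proof of Proposition 3

Let $\epsilon^*\le\epsilon$ be a best response. Then $V(2\epsilon)\le V(\epsilon^*)\le1-a/\epsilon$, which gives $D(2\epsilon)\ge s/(2+s)\ge s/3$. The claim is trivial if $s\le3e\alpha$, so assume otherwise. The expected duration is $m$ under every law. Lemma 2 for $P_{2\epsilon}$ and $Q_{2\epsilon}$ gives $2km\ge\mathrm{kl}(s/3,\alpha)$, and (5) completes the proof. ∎

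## Appendix G: Proofs for Section VII

We use the fact that $(\epsilon,0)$-indistinguishable laws have relative entropy at most $\epsilon^2/2$ [19].

*Proof of Theorem 5.* One inspection has Fisher information $1/(2e^\epsilon-1)\le1$ and relative entropy at most $\epsilon^2/2$ from the null. All laws in the family are equivalent. Appendix C uses no other property of the observations, so Theorem 2 holds.

For the upper bound, keep each failure independently with probability $1/(2-e^{-\epsilon})$, and otherwise record it as a pass. Let $S_n$ be the number of recorded failures minus the number of recorded passes. At level $\epsilon+x$, this is a simple random walk with drift

$$y=\frac{1-e^{-x}}{2e^\epsilon-1}.$$

For $x>0$ and $\epsilon\le1$, we have $y\ge\tilde x/5$, since $1-e^{-x}\ge x/(1+x)\ge\tilde x$. Under the null, the drift is $-y_0$, where $y_0=(1-e^{-\epsilon})/(2-e^{-\epsilon})$ satisfies $\epsilon/3\le y_0\le\min\{\epsilon,1/2\}$.

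Set

$$b=\lceil5\mu\rceil\le6\mu,\qquad v=\ln(1+4e^{24}s^2/\alpha^2),\qquad T=\lceil9v/\epsilon^2\rceil .$$

Acquit at the hitting time $\sigma$ of $-b$ if $\sigma\le T$. Otherwise convict at time $T$.

Relative to the driftless walk, the likelihood ratio at time $n$ is $\big(\frac{1+y}{1-y}\big)^{S_n/2}(1-y^2)^{n/2}$. By reflection, $P_\epsilon(\sigma>n)=P_\epsilon(-b<S_n\le b)\le b/\sqrt n$. Using $\operatorname{artanh}y_0\le2\epsilon$ and $s\le1$, the false-alarm probability is at most

$$e^{2b\epsilon}\,e^{-Ty_0^2/2}\,\frac b{\sqrt T}\le\frac{2e^{12}s}{\sqrt{ve^v}}\le\alpha .$$

In particular, acquittal has positive probability. For $x>0$, the same likelihood ratio gives

$$1-D(\epsilon+x)\le e^{-by}(1-D(\epsilon))\le e^{-\mu\tilde x}(1-D(\epsilon)).$$

By (1), $V(\epsilon+x)<V(\epsilon)$. As $V$ is continuous, the audit enforces $\epsilon$.

At levels at most $\epsilon$, the drift is nonpositive, so the cost is at most $1+\sum_{n=1}^{T-1}b/\sqrt n\le2b\sqrt T$. Finally, $v\ge s^2$ and $\mu\ge1$ give $T\le10v/\epsilon^2$, and (7) gives $v=O(\Lambda(s)^2)$. The cost is therefore $O(s\Lambda(s)/\epsilon^2)$. ∎

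*Proof of Theorem 6.* Let $P,P'$ be $(\epsilon',\delta')$-indistinguishable. By [4], they can be written as $(1-\delta')\widetilde P+\delta'R$ and $(1-\delta')\widetilde P'+\delta'R'$, where $\widetilde P,\widetilde P'$ are $(\epsilon',0)$-indistinguishable. Label an inspection *bad* if it comes from the second component. Stop at the first bad label without reading that output.

Let $m=\mathbb E_P\tau$. Under $P$, a bad label occurs by time $\tau$ with probability at most $\delta'm$. For either verdict $E$, apply Lemma 2 to the event that $E$ is reached with no bad label. This gives

$$P(E)-\delta'm\ge P'(E)\ \Longrightarrow\ \mathrm{kl}\big(P(E)-\delta'm,\,P'(E)\big)\le\tfrac12\epsilon'^2m. \tag{9}$$

Now let $m=m(\epsilon)$ and $D=D(\epsilon)$. The claim is $\epsilon^2m\ge s^2/(648(\alpha+s))$, so we may assume $\epsilon^2m\le s/100$. Then $\delta m\le s/100$. We use $\mathrm{kl}(y,y')\ge(y-y')^2/(2\max\{y,y'\})$.

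Suppose $D>2\alpha+s/4$. Then $y=D-\delta m\ge2\alpha+s/5$. Applying (9) to conviction under $P_\epsilon$ and $P_0$ gives $\epsilon^2m/2\ge y/8\ge s/40$, which contradicts our assumption.

Hence $D\le2\alpha+s/4\le3/8$. The laws $P_\epsilon$ and $P_{2\epsilon}$ are $(3\epsilon,4\delta)$-indistinguishable, since $1+e^{2\epsilon}\le4$. By (2) with $x=\epsilon$, we have $D(2\epsilon)\ge D+5s/24$. Put $y=D+4\delta m\le D+s/25$. Then $D(2\epsilon)\ge y+s/6$ and $y+s/6\le2(\alpha+s)$. Applying (9) to acquittal gives

$$\frac92\,\epsilon^2m\ge\mathrm{kl}(y,\,y+s/6)\ge\frac{s^2}{144(\alpha+s)} .\qquad∎$$
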